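# Trading Factorizations for Search Directions in Interior Linear Programming Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior method pays for factorizations, and for the projections (search directions) that it computes from them. We determine the rate of exchange between the two, for deterministic methods that start at a central point and see the constraint matrix only through projections. With $n$ variables and $R$ factorizations, the number of projections needed for relative accuracy $\epsilon\le 1/12$ is
$$\min\{n,\ \sqrt n\,\epsilon^{-1/(2R)}\},$$
up to a factor polynomial in $R$.

The lower bound allows ellipsoidal trust regions of any shape, chosen adaptively, and unlimited computation between projections. The upper bound uses only diagonal scalings. All results assume exact real arithmetic.

## 1 Introduction

Gonzaga [6] observed that the interior directions proposed after Karmarkar's paper [9] are combinations of two projected vectors, and that a method can only gain by searching over all such combinations. He also suggested taking several steps with one projection matrix, since each rescaling requires a new one [6, §3.1]. The corrector steps of later codes [4, 13] have the same purpose.

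This paper asks how far that idea can go. Suppose that a method may compute many directions from each factorization and search over everything it has ever computed. How many factorizations can it save, and at what price?

For deterministic methods in the model described below, the conclusions are these:

- One factorization and $O(\sqrt{nK})$ projections divide the duality gap by any prescribed factor $K$, and leave a well centered point.
- Repeating this step with equal factors is optimal up to a factor polynomial in the number of factorizations. Keeping old factorizations, or using ellipsoids that are not diagonal, gains no more than that factor.
- For accuracy $n^{-\gamma}$ with fixed $\gamma>0$, a constant number of factorizations suffices if $n^{1/2+\delta}$ projections are allowed, for any fixed $\delta>0$. With only $\sqrt n\log^2 n$ projections, $\Theta(\log n/\log\log n)$ factorizations are necessary and sufficient.

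**The problem:** Consider a linear program in standard form,
$$\text{minimize } c'x\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$
and assume that a primal–dual pair on its central path is known. After scaling, both members of the pair equal $e=[1\ \dots\ 1]'$. With $D=Null(A)$ for the scaled matrix, the problem is equivalent to
$$\text{minimize } e'x\quad\text{subject to}\quad x\in e+D,\ x\ge 0 . \tag{2}$$
Let $val(D)$ be its optimal value. The dual feasible slacks are the vectors $s\in e+D^\perp$ with $s\ge0$. For a feasible pair the duality gap is $x's=e'x+e's-n$, and consequently
$$n-e's\ \le\ val(D)\ \le\ e'x. \tag{3}$$
The initial gap is $n$.

**The model:** A *query* consists of a nonsingular $n\times n$ matrix $Z$ and a vector $r$. Its answer is the orthogonal projection of $r$ onto $Z^{-1}D=Null(AZ)$. This amounts to minimizing a linear function over the intersection of $D$ with an ellipsoid. Each distinct $Z$ counts as one *factorization*, that of $AZZ'A'$. Each query counts as one *projection*.

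A method chooses its queries deterministically and adaptively, and has no other access to $D$. Its computation and memory are unlimited. An iteration of the bidirectional search in [6], for example, uses one factorization and two projections.

Let $T(n,\epsilon,R)$ be the least $T$ for which some method, using at most $R$ factorizations and $T$ projections, returns a number within $\epsilon n$ of $val(D)$ for every $D$ of dimension $\lfloor n/2\rfloor$.

**Theorem 1.1** *Let $n\ge2$, $0<\epsilon\le1/12$ and $R\ge1$, and put $B=\min\{n,\sqrt n\,\epsilon^{-1/(2R)}\}$. For an absolute constant $C$,*
$$\max\Big\{\frac{B}{2000R^3}-11R^2,\ \frac{\sqrt n}{440}-6\Big\}\ <\ T(n,\epsilon,R)\ \le\ \min\{n,\ CR\sqrt n\,\epsilon^{-1/(2R)}\}.$$
*The upper bound holds for $D$ of any dimension, with diagonal matrices $Z$, and the method returns a feasible pair with gap at most $\epsilon n$.*

At least one query is always needed, since $val(D)=0$ if $e\in D$ and $val(D)=n$ if $e\perp D$. Hence the theorem gives $B/(24000R^5)\le T\le CRB$, taking $C\ge1$. In particular $T=\Theta(B)$ for each fixed $R$.

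**Earlier work:** Short-step path following uses $O(\sqrt n\log(1/\epsilon))$ different scalings [5, 15]. Partial updating [2, 5, 9] replaces their factorizations by low-rank corrections. Lee and Sidford [11] replace $n$ by the rank, up to logarithmic factors, with a randomized method.

The closest algorithm is that of Jiang, Kyng and Zöcklein [7]. It uses one matrix inversion for each constant reduction of the gap, and then solves a fixed point equation by a randomized coordinate method that reads the entries of the projection matrix. The iteration in section 4 is built on the same kind of equation, a smoothed form of Douglas–Rachford splitting [12], and on Karmarkar's rank-one corrections. The idea of balancing first-order steps against learning a low-rank part of a matrix appears in the work of Karmarkar, O'Carroll and Sidford on matrix games [8].

The lower bounds in [1, 16] count the iterations of particular families of interior methods. Those in [10] count products with one fixed matrix. We use the resisting oracle technique of Nemirovski and Yudin [14]. The new difficulty is that the method may change its metric, and the price of each change must be measured. We know of no published result that determines the dependence on $R$.

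Section 2 collects four lemmas. Section 3 proves the lower bound. Section 4 shows what can be done with one factorization, and section 5 gives the complete algorithm and its consequences.

## 2 The tools

The first three lemmas serve the lower bound, and the fourth serves the algorithm. Norms are Euclidean unless marked. We write $t^-=\max\{-t,0\}$, taken componentwise, and $dist_Q$ for the distance in the norm $\sqrt{x'Qx}$.

### 2.1 Long perturbations that preserve positivity

We need to move a nonnegative vector a long way, under many linear constraints, while using little of its slack. We shall raise one coordinate by a large amount and repair the constraints by small changes elsewhere.

The first lemma iterates the determinant exchange argument for volumetric spanners [3].

**Lemma 2.1** *Let $(a_i)_{i\in S}$ be a finite family in $\mathbb R^L$, and let $\sigma$ be a positive integer. There is a set $S_0\subset S$ with $|S_0|\le4\sigma L$ such that every $i\in S\setminus S_0$ admits a representation*
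$$\sigma a_i=\sum_{j\in S_0}y_ja_j,\qquad \|y\|_\infty\le\tfrac12,\quad \|y\|^2\le\tfrac\sigma2 .$$

*Proof:* We first find at most $2L$ members that represent every other member with a coefficient vector of norm at most 1. This is trivial if $|S|\le 2L$ or all members vanish.

Otherwise work in the span of the family, of dimension $k\le L$. Choose a set $J$ of $2L$ indices that maximizes $\det M$, where $M=\sum_{j\in J}a_ja_j'$, and put $\tau_{ij}=a_i'M^{-1}a_j$. Exchanging $j\in J$ for $i\notin J$ multiplies the determinant by
$$(1+\tau_{ii})(1-\tau_{jj})+\tau_{ij}^2\le1 .$$
Sum over $j\in J$, using $\sum_j\tau_{jj}=k$ and $\sum_j\tau_{ij}^2=\tau_{ii}$. The result is $\tau_{ii}(2L-k+1)\le k$, so $\tau_{ii}\le1$. Thus $a_i=\sum_{j\in J}\tau_{ij}a_j$ is a representation of the required kind.

Now remove $J$ and repeat, $2\sigma$ times in all, and let $S_0$ be the union of the removed sets. Each remaining member has $2\sigma$ representations with disjoint supports. Half of their sum is the desired $y$. ∎

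**Lemma 2.2** *Let $Q$ be positive definite, and let $G$ be a set of $\nu$ indices such that $Q_{GG}$ has at least $\nu/2$ eigenvalues not less than $\mu>0$. Let $\sigma,L$ be positive integers with $44\sigma L\le\nu$. Suppose that we are given a subspace $Y$ of dimension at most $L$, at most $L-1$ linear forms, and a vector $t$ supported on $G$ with*
$$t\ge-e,\qquad \|t^-\|^2\le 3\sigma L/2 .$$
*Then there is a vector $\delta$, supported on $G$ and annihilated by the forms, such that*
$$t+\delta\ge-e,\qquad \|(t+\delta)^-\|^2\le\|t^-\|^2+\frac{3\sigma}2,\qquad dist_Q(\delta,Y)\ge\frac{\sigma\sqrt\mu}{2}.$$

*Proof:* Add $\delta\mapsto(t^-)'\delta$ to the forms, and let $a_i\in\mathbb R^L$ list their values at the unit vector $e_i$. The set $S_1=\{i: t_i<-1/2\}$ has at most $6\sigma L$ elements. Apply lemma 2.1 to $S=G\setminus S_1$, and put
$$Y_1=Y+\mathrm{span}\{e_j: j\in S_0\cup S_1\}.$$
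Then $\dim Y_1\le11\sigma L\le\nu/4$.

The sum $\sum_{i\in G}dist_Q(e_i,Y_1)^2$ is the squared Frobenius distance from the matrix $[Q^{1/2}e_i]_{i\in G}$ to a matrix of rank at most $\nu/4$. By the Eckart–Young theorem it is at least $\nu\mu/4$. Hence some $i\in G$ has $dist_Q(e_i,Y_1)\ge\sqrt\mu/2$, and this $i$ cannot belong to $S_0\cup S_1$.

Set $\delta=\sigma e_i-y$, with $y$ from lemma 2.1. All the forms vanish at $\delta$. The distance bound holds because $y\in Y_1$. We have $t+\delta\ge-e$ because $y$ vanishes on $S_1$ and $\|y\|_\infty\le1/2$. Finally,
$$((t_j+\delta_j)^-)^2\le(t_j^-)^2-2t_j^-\delta_j+\delta_j^2\qquad(j\ne i),$$
$$((t_i+\delta_i)^-)^2\le(t_i^-)^2\le(t_i^-)^2-2t_i^-\delta_i+\sigma ,$$
where the last inequality uses $t_i^-\le1/2$. Add these inequalities, and use $(t^-)'\delta=0$ and $\|y\|^2\le\sigma/2$. ∎

### 2.2 Splitting a query

To answer a query is to split a vector into two orthogonal parts. The next lemma tells when this can be done without ruling out any of a family of primal and dual vectors.

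**Lemma 2.3** *Let $M$ be a Euclidean space and $r\in M$. Let $p(\alpha),\delta(\alpha),q(\beta),\eta(\beta)$ be linear maps into $M$. Assume that:*

*(i) the ranges of $\delta$ and $\eta$ are orthogonal to each other, to $r$, and to the ranges of $p$ and $q$;*

*(ii) $\|\delta(\alpha)\|^2+\|\eta(\beta)\|^2\ge4\,p(\alpha)'q(\beta)$ for all $\alpha,\beta$;*

*(iii) the ranges of $p^+=p+\delta$ and $q^+=q+\eta$ together span a proper subspace $M_0$ of $M$.*

*Then $r=r_1+r_2$ for some $r_1,r_2\in M$ with $r_1\perp r_2$, where $r_1$ is orthogonal to the range of $q^+$ and $r_2$ to the range of $p^+$.*

*Proof:* By (i) and (ii),
$$\|p^+(\alpha)-q^+(\beta)\|^2=\|p(\alpha)-q(\beta)\|^2+\|\delta(\alpha)\|^2+\|\eta(\beta)\|^2\ge\|p(\alpha)+q(\beta)\|^2 .$$
Therefore $p^+(\alpha)-q^+(\beta)\mapsto r'(p(\alpha)+q(\beta))$ is a well defined functional on $M_0$, of norm at most $\|r\|$. Represent it by a vector in $M_0$. By (iii) we can add a component orthogonal to $M_0$ to obtain a representing vector $y\in M$ with $\|y\|=\|r\|$.

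By (i), $y'p^+(\alpha)=r'p^+(\alpha)$ and $y'q^+(\beta)=-r'q^+(\beta)$. Take $r_1=(r+y)/2$ and $r_2=(r-y)/2$. ∎

### 2.3 Rescaling a few coordinates

Let $P$ be the orthogonal projection onto a subspace $D$. Fix a vector $v$ and a positive diagonal matrix $\Lambda$. The subspaces $\Lambda^{-1}D$ and $\Lambda D^\perp$ are orthogonal complements. Hence for any $w\in\mathbb R^n$ and $h\in\mathbb R$ there is a unique solution of
$$\Delta x\in hv+D,\qquad \Delta s\in hv+D^\perp,\qquad \Lambda^{-1}\Delta x+\Lambda\Delta s=w. \tag{4}$$
Define $\xi(w,h)=\Lambda^{-1}\Delta x-\Lambda\Delta s$. This map is linear, and
$$\|w\|^2-\|\xi(w,h)\|^2=4\,\Delta x'\Delta s=4h\,(v'\Delta x+v'\Delta s-h\|v\|^2). \tag{5}$$

**Lemma 2.4** *Let $\Lambda$ start as the identity and undergo $k$ changes of a single entry. Each change can be processed with at most one product by $P$ and $O(k^2)$ other operations. At any time, (4) can be solved with two products by $P$ and $O(n+k^2)$ other operations.*

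*Proof:* Write $\Delta x=hv+Pu$ and $\Delta s=hv+u-Pu$. Then (4) becomes
$$(I+EP)u=f,\qquad E=\Lambda^{-2}-I,\qquad f=\Lambda^{-1}w-h(\Lambda^{-2}+I)v .$$
Let $H$ be the set of changed indices. The solution is $u=f-y$, where $y$ is supported on $H$ and
$$(I+E_{HH}P_{HH})y_H=E_{HH}(Pf)_H.$$
This matrix is nonsingular, because (4) has a unique solution. We store its inverse, so that a solve needs only the products $Pf$ and $Pu$.

A new index $i$ costs the product $Pe_i$, and borders the matrix by a column and a unit row. A change of an entry of $\Lambda$ then alters one row. In both cases the inverse is updated in $O(k^2)$ operations. ∎

## 3 The lower bound

We describe an adversary that answers queries without fixing $D$. It maintains orthogonal subspaces $U$ and $V$, initially zero, such that its answers are correct for every $D$ with $U\subset D\subset V^\perp$. Each query adds at most one dimension to each subspace.

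The adversary also maintains pairs $p,q\ge0$ such that $p$ could still be primal feasible and $q$ could still be dual feasible, although by (3) they cannot both be. As long as such a pair survives, the optimal value is undetermined.

### 3.1 The candidates

Consider a method with at most $R$ factorizations and $T$ projections, where $0\le T\le B/(2000R^3)-11R^2$. Set
$$K=\epsilon^{-1/R},\quad \ell=R(R+1),\quad \nu=\lfloor n/\ell\rfloor,\quad \sigma=\lceil10R\sqrt{n/K}\,\rceil,\quad L=T+4\ell+2 .$$
The assumption on $T$ implies $n\ge\ell$, so $\nu\ge n/(4R^2)$. Since $\sigma\le11Rn/B$ and $L\le B/(2000R^3)$,
$$44\,\sigma L\le\nu . \tag{6}$$

A *label* is a pair $(j,k)$ with $1\le j\le R$ and $0\le k\le R$. For the $\ell$ labels choose disjoint *blocks* $G_{jk}$ of $\nu$ coordinates each. Put $\pi_j=K^{1-j}$, so that $\pi_{R+1}=\epsilon$, and define $\omega$ by
$$\nu\sum_{j=1}^R\pi_j+R^2\nu\omega=(1-3\epsilon)n .$$
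The first term is at most $n/2$. Consequently $n/4\le R^2\nu\omega\le n$ and $\omega\ge1/4$.

A *candidate* is a sequence $\gamma\in\{0,\dots,R\}^R$. Its labels are the $R$ pairs $(j,\gamma_j)$. Initially, for each $j$, the vector $p^\gamma$ equals $\pi_j$ on $G_{j\gamma_j}$, and the vector $q^\gamma$ equals $\omega$ on the blocks $G_{jk}$ with $k\ne\gamma_j$. All other entries are zero.

All candidates are *live* at the start. For live $\gamma$ and $\tilde\gamma$, the adversary maintains
$$p^\gamma,q^\gamma\ge0,\qquad e'p^\gamma+e'q^\gamma=(1-3\epsilon)n, \tag{7}$$
$$p^\gamma-e\perp V,\qquad q^\gamma-e\perp U, \tag{8}$$
$$(p^\gamma-e)'(q^{\tilde\gamma}-e)=3\epsilon n+\nu\omega\sum_{i:\ \gamma_i\ne\tilde\gamma_i}\pi_i . \tag{9}$$
These relations hold initially.

Each query will produce vectors $\delta_{ik}$ and $\eta_{ik}$, one of each kind per label, and the update will be
$$p^\gamma\leftarrow p^\gamma+\sum_{i=1}^R\delta_{i\gamma_i},\qquad q^\gamma\leftarrow q^\gamma+\sum_{i=1}^R\eta_{i\gamma_i}. \tag{10}$$
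Thus $p^\gamma-e$ is always a sum of $R$ vectors that each depend on one label only; assign $-e/R$ to every label. It follows that the vectors $p^\gamma-e$ span at most $\ell$ dimensions. The same holds for the vectors $q^\gamma-e$.

### 3.2 A new factorization

*Stage $j$* begins when the method first presents its $j$-th distinct matrix. For a matrix $Z$ put $W=(ZZ')^{-1}$. Take a median eigenvalue of the principal submatrix of $W$ on each of the blocks $G_{j0},\dots,G_{jR}$. Let $\mu(Z)$ be the least of these medians, and let it be attained on the block $G_{j,k(Z)}$.

At most $R$ matrices have been presented. The adversary can therefore choose $k_j\in\{0,\dots,R\}$ different from $k(Z)$ for all of them. From now on only candidates with $\gamma_j=k_j$ remain live.

For each $Z$ that can be used in stage $j$, the following two facts hold.

(a) The submatrix of $W$ on $G_{jk_j}$ has at least $\nu/2$ eigenvalues not less than $\mu(Z)$.

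(b) The submatrix of $W^{-1}$ on $G_{j,k(Z)}$ has at least $\nu/2$ eigenvalues not less than $1/\mu(Z)$.

Fact (b) follows from $(W^{-1})_{GG}\succeq(W_{GG})^{-1}$. At the start of the stage every live $p^\gamma$ equals $\pi_j$ on the block in (a), and every live $q^\gamma$ equals $\omega$ on the block in (b).

The two facts say that no available metric makes both blocks short. This is the sense in which all stored factorizations are out of date.

### 3.3 Answering a query

Let $(Z,r)$ be a query in stage $j$, and put $\mu=\mu(Z)$. The subspaces $Z^{-1}U$ and $Z'V$ are orthogonal. Let $M$ be the orthogonal complement of their sum, and let $\Pi$ be the projection onto $M$. For a primal vector $x\perp V$ and a dual vector $s\perp U$, write $\bar x=\Pi Z^{-1}x$ and $\bar s=\Pi Z's$. Then
$$\bar x'\bar s=x's,\qquad \|\bar x\|=dist_W(x,U),\qquad\|\bar s\|=dist_{W^{-1}}(s,V). \tag{11}$$

**The perturbations:** Construct the $2\ell$ vectors $\delta_{ik},\eta_{ik}$ one at a time, subject to these linear conditions:

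- $\delta_{ik}$ is orthogonal to $V$ and $e$, and $\eta_{ik}$ is orthogonal to $U$ and $e$;
- the image of the new vector in $M$ is orthogonal to $\Pi r$, to the images of all live $p^\gamma-e$ and $q^\gamma-e$, and to the images of the vectors already constructed for this query.

Each vector is subject to at most $T+1+(1+2\ell)+(2\ell-1)=L-1$ conditions.

Take $\delta_{ik}$ to be $\pi_j/R$ times the vector given by lemma 2.2 for $Q=W$, $Y=U$ and the block in (a). Take $\eta_{ik}$ to be $\omega/R$ times the vector given for $Q=W^{-1}$, $Y=V$ and the block in (b).

In each application, $t$ is the sum of the earlier outputs of the lemma for the same label and block. There are fewer than $T$ of these, so by induction $t\ge-e$ and $\|t^-\|^2\le3\sigma T/2$. Together with (6), this verifies the hypotheses of the lemma.

Now apply (10). The accumulated perturbation of one label is at least $-\pi_j/R$ on the primal block, and at least $-\omega/R$ on each dual block. A candidate has $R$ labels, so its vectors remain nonnegative. The orthogonality conditions and (11) preserve the rest of (7), as well as (8) and (9).

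By (11), the images in $M$ satisfy
$$\|\bar\delta_{ik}\|\ge\rho_1=\frac{\pi_j\sigma\sqrt\mu}{2R},\qquad \|\bar\eta_{ik}\|\ge\rho_2=\frac{\omega\sigma}{2R\sqrt\mu},\qquad \rho_1\rho_2\ge\frac{\pi_j\sigma^2}{16R^2}\ge6n\pi_{j+1}. \tag{12}$$

**The answer:** Let $\alpha,\beta$ be real coefficients indexed by the live candidates. Let $p(\alpha)$ and $q(\beta)$ be the images in $M$ of $\sum\alpha_\gamma(p^\gamma-e)$ and $\sum\beta_\gamma(q^\gamma-e)$, taken before the update. Put $\hat\alpha_{ik}=\sum_{\gamma:\gamma_i=k}\alpha_\gamma$, and define $\hat\beta$ likewise. The update adds
$$\delta(\alpha)=\sum\hat\alpha_{ik}\bar\delta_{ik},\qquad\eta(\beta)=\sum\hat\beta_{ik}\bar\eta_{ik}.$$

Live candidates agree in their first $j$ places. By (9) and (11),
$$p(\alpha)'q(\beta)=3\epsilon n\,\hat\alpha_{jk_j}\hat\beta_{jk_j}+\nu\omega\sum_{i>j}\pi_i\sum_{k\ne l}\hat\alpha_{ik}\hat\beta_{il}.$$
This bilinear form is block diagonal. Its norm is at most $\max\{3\epsilon n,\ R\nu\omega\pi_{j+1}\}\le3n\pi_{j+1}$. Hence (12) gives
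$$\|\delta(\alpha)\|^2+\|\eta(\beta)\|^2\ \ge\ 2\rho_1\rho_2\|\hat\alpha\|\|\hat\beta\|\ \ge\ 4\,p(\alpha)'q(\beta).$$
Also $\dim M\ge n-2T>2\ell$, by (6). Lemma 2.3 therefore provides a splitting $\Pi r=r_1+r_2$.

The adversary answers with $r_1$ plus the projection of $r$ onto $Z^{-1}U$. It then adds $Zr_1$ to $U$ and $(Z')^{-1}r_2$ to $V$. The new subspaces are orthogonal, and (8) still holds by lemma 2.3.

For every $D$ with $U\subset D\subset V^\perp$, the answer lies in $Z^{-1}D$ and its difference from $r$ is orthogonal to $Z^{-1}D$. So the answer is correct for all such $D$.

### 3.4 Proof of the lower bounds in theorem 1.1

When the method stops, take any live $\gamma$. By (6), $T+1\le\lfloor n/2\rfloor$. By (8), there are subspaces $D_1,D_2$ of dimension $\lfloor n/2\rfloor$ with
$$U+\mathrm{span}(p^\gamma-e)\subset D_1\subset V^\perp,\qquad U\subset D_2\subset(V+\mathrm{span}(q^\gamma-e))^\perp .$$
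The method receives the same answers for both. But (3) and (7) give
$$val(D_2)-val(D_1)\ \ge\ n-e'q^\gamma-e'p^\gamma\ =\ 3\epsilon n ,$$
so its output is wrong for one of them. This proves the first lower bound.

For the second, let $0\le T\le\sqrt n/440-6$ and allow any number of factorizations. Use the same adversary without stages, with one label and one candidate $p=q=e/4$. Use the block of all $n$ coordinates for both perturbations, and multiply both outputs of lemma 2.2 by $1/4$. Take $\sigma=\lceil9\sqrt n\,\rceil$ and $L=T+6$, so that $44\sigma L\le n$. At each query let $\mu$ be a median eigenvalue of $W$.

The product $(p-e)'(q-e)$ stays equal to $9n/16$, while $\rho_1\rho_2=\sigma^2/64\ge9n/8$. Thus lemma 2.3 applies at every query. At the end $val(D_1)\le n/4$ and $val(D_2)\ge3n/4$, and the method fails on one of the two. ∎

## 4 Getting the most from one factorization

Call a strictly feasible primal–dual pair *$\Gamma$-centered* if $x's\le\Gamma n\min_i x_is_i$.

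**Theorem 4.1** *Let a $\Gamma$-centered pair and a number $K\ge1$ be given. One diagonal factorization, $O(\sqrt{\Gamma nK})$ projections and $O((\Gamma nK)^{3/2})$ other operations, including square roots, produce a $12$-centered pair whose gap is smaller by a factor of at least $K$.*

**Scaling:** Factorize with $Z=diag(\sqrt{x_i/s_i})$, and divide both scaled vectors by $\min_i\sqrt{x_is_i}$. Both become the same vector $v$, with $v\ge e$ and $\|v\|^2\le\Gamma n$. In this section $D$ denotes the scaled null space.

We work with homogeneous pairs $x\in tv+D$, $s\in tv+D^\perp$. They satisfy
$$x's=tg,\qquad\text{where }\ g=v'x+v's-t\|v\|^2 .$$
If $x,s>0$ and $t>0$, then $g>0$ and $(x/t,s/t)$ is a feasible pair with gap $g/t$. The aim is to increase $t$ while keeping $g$ bounded.

### 4.1 The internal algorithm

Define the following functions, applied componentwise:
$$\phi(z)=\sqrt{z^2+\frac1{100n}},\qquad \chi(z)=\sqrt{z^2+4}.$$
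The algorithm runs the damped iteration $z\leftarrow z+\theta(\xi(\phi(z),h)-z)$, with a small correction $\rho$, and adds up the directions that this generates. A coordinate is rescaled only when $|z_i|$ reaches $1/10$. In particular, $x_i/s_i$ may drift by a large factor without causing any rescaling.

**Algorithm 4.2** *Given $v$ and $K$, put $N=15\sqrt K\,\|v\|$ and $h=N/(100\|v\|^2)$.*

Set $x:=v$, $s:=v$, $t:=1$, $\tau:=0$, $\Lambda:=I$, $z:=0$, $\rho:=0$.

Repeat the following steps until $\tau\ge N$.

1. Define $d(\theta)=\theta\,(\xi(\phi(z),h)-z)+\xi(\rho,0)$. Take the largest $\theta\le1/2$ with $\|d(\theta)\|\le1/10$. Put $d=d(\theta)$ and $z^+=z+d$.
2. Add to $(x,s)$ the solution of (4) for the data $(\theta\phi(z)+\rho,\ \theta h)$. Set $t:=t+\theta h$ and $\tau:=\tau+\theta$.
3. For each $i$ with $|z_i^+|<1/10$, set $\rho_i:=\chi(z_i^+)-\chi(z_i)$ and then $z_i:=z_i^+$.
4. For each other $i$, *reset* the coordinate:
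$$\Lambda_{ii}:=\Lambda_{ii}\sqrt{\frac{\chi(z_i)+z_i^+}{\chi(z_i)-z_i^+}},\qquad \rho_i:=2-\sqrt{\chi(z_i)^2-(z_i^+)^2},\qquad z_i:=0 .$$

Return $(x/t,s/t)$.

An iteration is *short* if $\theta<1/2$, and *full* otherwise.

### 4.2 Positivity and centrality

**Lemma 4.3** *Every iteration has $\theta>0$, and $\|d\|=1/10$ in a short iteration. After every iteration,*
$$\|z\|_\infty<\tfrac1{10},\qquad\|\rho\|\le\tfrac1{100},\qquad x,s>0,\qquad x_is_i\ge\frac{\tau^2}{400n}\quad\text{for all } i.$$

*Proof:* Assume the first two bounds before an iteration. By (5), $\|d(0)\|=\|\rho\|<1/10$, which proves the claims about $\theta$ and $d$.

In both steps 3 and 4, the new $\rho_i$ equals $(z_i^+)^2-z_i^2$ divided by a number greater than 3. Since $|z_i+z_i^+|\le3/10$, we get $|\rho_i|\le|d_i|/10$. Thus the first two bounds persist.

Write $\lambda_i=\Lambda_{ii}$, and define the *reserves*
$$x_i^r=\frac{\lambda_i(\chi(z_i)-\rho_i+z_i)}2,\qquad s_i^r=\frac{\chi(z_i)-\rho_i-z_i}{2\lambda_i}.$$
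They are positive, and initially equal to 1. In step 2 we have $\xi=\theta z+d$, so
$$\Delta x_i=\frac{\theta\lambda_i(\phi(z_i)+z_i)}2+\frac{\lambda_i(\rho_i+d_i)}2,\qquad \Delta s_i=\frac{\theta(\phi(z_i)-z_i)}{2\lambda_i}+\frac{\rho_i-d_i}{2\lambda_i}.$$
After either step 3 or step 4, the new reserves are $\lambda_i(\chi(z_i)+z_i^+)/2$ and $(\chi(z_i)-z_i^+)/(2\lambda_i)$, in terms of the old $\lambda_i$ and $z_i$. So the second terms above are exactly the changes of the reserves. Summing over the iterations,
$$x_i=(v_i-1)+x_i^r+\sum\frac{\theta\lambda_i(\phi(z_i)+z_i)}2,\qquad s_i=(v_i-1)+s_i^r+\sum\frac{\theta(\phi(z_i)-z_i)}{2\lambda_i}.$$
All terms are nonnegative, and corresponding summands have product $\theta^2/(400n)$. The Cauchy–Schwarz inequality gives the last claim. ∎

### 4.3 Counting the iterations

**Lemma 4.4** *The number of short iterations plus the number of resets is at most $16N$, and $g\le2\|v\|^2$ throughout.*

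*Proof:* For $|z|\le1/10$ put $\psi(z)=\int_0^z\phi\,d\chi$. On this interval $\phi\le1/5$ and $|d\chi/dz|\le|z|/2$, so $0\le\psi(z)\le z^2/20$. Define
$$E(z,\rho)=z^2-2\psi(z)+2\phi(z)\rho,\qquad \Psi=4hg+\sum_iE(z_i,\rho_i).$$
Since $\|\phi(z)\|\le\|z\|+1/10$, lemma 4.3 gives
$$\sum_iE(z_i,\rho_i)\ \ge\ 0.9\|z\|^2-0.02\,(\|z\|+0.1)\ \ge\ -0.01 . \tag{13}$$

Apply (5) to step 2, with $w=\theta\phi(z)+\rho$ and $\xi=\theta z+d$, and divide by $\theta$:
$$4h\,\Delta g=\frac\theta{100}+2\phi(z)'\rho+\frac{\|\rho\|^2-\|d\|^2}\theta+\|d\|^2+\|z\|^2-\|z^+\|^2 .$$
Let $E_i^{new}$ be the value of $E(z_i,\rho_i)$ after the iteration. Then
$$\Delta\Psi=\frac\theta{100}+\frac{\|\rho\|^2-\|d\|^2}\theta+\|d\|^2+\sum_i\kappa_i,\qquad \kappa_i=E_i^{new}-(z_i^+)^2+2\psi(z_i).$$

If coordinate $i$ is not reset, then, because $\phi$ is 1-Lipschitz,
$$\kappa_i=2\int_{z_i}^{z_i^+}\big(\phi(z_i^+)-\phi(u)\big)\,d\chi(u)\le\frac{d_i^2}{20}.$$
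If it is reset, then $E_i^{new}\le 2\phi(0)/100\le0.002$, and so $\kappa_i\le0.002-0.01+0.001<-1/200$.

It remains to bound $(\|\rho\|^2-\|d\|^2)/\theta+1.05\|d\|^2$. In a full iteration this is at most $2\|\rho\|^2\le\theta/100$. In a short iteration it is at most $2(0.0001-0.01)+0.0105<-1/200$.

Let $k$ be the number of short iterations plus resets so far. Initially $\Psi=4h\|v\|^2=0.04N$. Summing the changes, and using (13) and $\tau\le N+1/2$, we obtain
$$4hg+\frac k{200}\ \le\ 0.04N+\frac\tau{50}+0.01\ \le\ 0.08N .$$
By lemma 4.3, $g>0$. Hence $k\le16N$ and $g\le0.02N/h=2\|v\|^2$. ∎

*Proof of theorem 4.1:* There are at most $2N+1$ full iterations. By lemma 4.4 the algorithm stops after $O(N)$ iterations and resets. Each iteration needs two solutions of (4), since step 2 uses a linear combination of those from step 1. Lemma 2.4 gives $O(N)$ projections and $O(N(n+N^2))$ other operations, where $N\le15\sqrt{\Gamma nK}$.

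At the end $t=1+h\tau$ and $h\tau\ge hN=2.25K$. The new gap is therefore $g/t\le\|v\|^2/K$. Moreover
$$x's=tg\le1.5\,h\tau\cdot2\|v\|^2=0.03\,\tau N\le0.03\,\tau^2 .$$
By lemma 4.3, $n\min_ix_is_i\ge\tau^2/400$. So the returned pair is $12$-centered. ∎

## 5 The complete algorithm

The constant 12 in theorem 4.1 depends on neither $\Gamma$ nor $K$. The step can therefore be repeated with no recentering.

**Algorithm 5.1** *Given problem (2), $\epsilon$ and $R$.*

Set $x:=e$, $s:=e$ and $K:=\epsilon^{-1/R}$.

Repeat $R$ times: scale the problem about $(x,s)$, factorize, run algorithm 4.2, and return to the original variables.

*Proof of the upper bound in theorem 1.1:* Every call starts from a $12$-centered pair. By theorem 4.1 the final gap is at most $n/K^R=\epsilon n$, and the number of projections is $O(R\sqrt{nK})$. Alternatively, projecting the $n$ unit vectors with $Z=I$ determines $D$, after which no further query is needed. ∎

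**Polynomial accuracy:** The theorem fixes the exponent for each constant number of factorizations.

**Corollary 5.2** *Fix $\gamma>0$, let $\epsilon=n^{-\gamma}$, and let $n\to\infty$.*

*(i) For fixed $R$, $\ T(n,\epsilon,R)=\Theta\big(n^{\min\{1,\ 1/2+\gamma/(2R)\}}\big)$.*

*(ii) For fixed $a\ge2$, the least $R$ with $T(n,\epsilon,R)\le\sqrt n\log^an$ is $\Theta(\log n/\log\log n)$.*

*Proof:* Part (i) is immediate from theorem 1.1.

For (ii), the choice $R=\lceil\gamma\log n/\log\log n\rceil$ gives $T=O(\sqrt n\log^{3/2}n)$. Conversely, suppose that $R\le\log n$ and $T\le\sqrt n\log^an$. The lower bound gives $B=O(\sqrt n\log^{a+3}n)$, which is less than $n$ for large $n$. Hence $n^{\gamma/(2R)}=O(\log^{a+3}n)$, and the claim follows by taking logarithms. ∎

**Total cost:** When factorizations are expensive, the powers of $R$ in theorem 1.1 no longer matter, and the optimal cost is known up to a constant factor.

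**Corollary 5.3** *Fix $0<\delta\le1/4$. Charge 1 for a projection, $F$ for a factorization, and nothing for other work. Put $\lambda=\log(1/\epsilon)/\log n$, and assume that*
$$n^{1/2+\delta}\le F\le n^{1-\delta},\qquad1\le\lambda\le n^{\delta/5}.$$
*For large $n$, the least worst-case cost of a deterministic method is $\Theta(\lambda F)$, with constants depending only on $\delta$.*

*Proof:* Algorithm 5.1 with $R=\lceil\lambda/(2\delta)\rceil$ uses $O(Rn^{1/2+\delta})$ projections, so it costs $O(\lambda F)$.

A method of cost at most $\lfloor\lambda\rfloor F$ uses at most $R=\lfloor\lambda\rfloor$ factorizations and at most $n^{1-4\delta/5}$ projections. For this $R$ we have $B=n$. Theorem 1.1 then requires more than $n^{1-3\delta/5}/2000-11n^{2\delta/5}$ projections, which is a contradiction for large $n$. ∎

## 6 Conclusions

Extra search directions can replace factorizations, but at a steep price. Making one factorization last for a gap reduction by $K$ costs about $\sqrt{nK}$ projections, until this reaches the $n$ projections that reveal the whole matrix. For deterministic methods in our model, no choice of trust regions or search procedures improves on this by more than a factor polynomial in $R$.

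That factor remains a gap between our two bounds. The lower bound also uses instances with real data, built against a given deterministic method. It does not cover randomized methods such as [11], or methods that read matrix entries such as [7]. Whether randomization changes the exponent $1/2+\gamma/(2R)$ is left open. The constants in algorithm 4.2 were chosen for the proof, and the algorithm has not been tested numerically.
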